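# Generic Uniqueness of Space-Variant Gaussian Deblurring in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract** Calibrating a microscope by Gaussian fitting yields a field of covariance matrices, whose widths and orientations depend on the position. It is then natural to ask whether the resulting space-variant blur determines the object. We prove that, in every dimension $Q\ge3$, the blur associated with a generic covariance field is injective on all compactly supported finite signed measures. Genericity is meant in the sense of Baire, in any class $C^k$ with $0\le k\le\infty$, and no slow variation is assumed. In dimension two, the same holds for objects in a compact field of view and for a generic field among those that embed this set into the space of matrices. Generic uniqueness is false in dimension one, and it is false within the isotropic fields of any dimension. The proof combines complex exponential test functions with small displacements of the Gaussian centers. It does not certify a prescribed field.

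**Keywords** Space-variant blur · Gaussian PSF · Uniqueness · Gaussian mixtures · Baire category · Two-photon microscopy

## 1 Introduction

Gaussian functions are a standard model for the Point Spread Function (PSF) of an optical system. Chouzenoux, Lau, Lefort and Pesquet [5] developed a method for fitting them in any dimension and applied it to a two-photon microscope. They found that the axial width of the PSF increases with depth and that its main axis tilts from one bead to another. Their restoration step nevertheless uses a constant PSF on a small region, and the pipeline of [1] also rests on a convolution model.

Using the whole calibration leads to the model

$$(\forall x\in\mathbb R^Q)\qquad H_\Sigma\mu(x)=\int g\big(x,u,\Sigma(u)\big)\,d\mu(u). \tag{1.1}$$

Here $g(\cdot,a,S)$ is the normal density with mean $a$ and covariance $S$, and $\Sigma$ is the known covariance field. The object $\mu$ is a compactly supported finite signed measure, which covers both beads and extended structures. When $\Sigma$ is constant, the Fourier transform shows that $H_\Sigma$ is injective. When $\Sigma$ varies, this argument is lost. The object and the image both depend on $Q$ variables, so there is no redundancy in the data to exploit.

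Two lines of work bear on this question. In imaging, much effort has gone into approximating and numerically inverting space-variant operators [6,9]. In statistics, injectivity of (1.1) is the identifiability of a Gaussian mixture. Finite mixtures are identifiable [15], whereas general mixtures over means and variances are not [12]. Bruni and Koch [4] state uniqueness results for continuous mixtures. We do not use them, and Section 5 shows that no such result can cover all smooth fields. The closest work is that of Nguyen and Nguyen [10], who characterize identifiability of infinite location–scale mixtures through the geometry of the support and a backward Brownian diffusion. A scalar variance can be treated as a time variable in this way, but a general matrix field cannot. To our knowledge, generic uniqueness for (1.1) with full covariance matrices has not been established.

We show that the scalar and matrix problems have different answers.

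- If $Q\ge3$, then $H_\Sigma$ is injective for a residual set of fields.
- If $Q=2$, the same holds for objects in a compact set $K$, within the open class of fields that are injective immersions on $K$.
- If $Q=1$, or if only isotropic fields are allowed, injectivity fails on a nonempty open set of fields.

The first two statements follow from a more precise one. If $\Sigma$ satisfies three explicit nondegeneracy conditions, a generic geometric distortion makes the blur injective, with the covariances left unchanged. The case of self-intersecting fields in dimension two is not settled here.

The method is inspired by peak point arguments and by approximation on totally real manifolds in complex analysis [3,8]. Generic polynomial convexity in $\mathbb C^Q$ requires real dimension less than $Q$ [8], so it does not apply to our problem. We make up for the missing dimension by using the opposite frequencies $\zeta$ and $-\zeta$ together. They respond identically to the covariance and oppositely to the center.

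Section 2 sets up the problem. Section 3 shows that, generically, the support of an invisible object has no exposed point. Section 4 constructs exposed points and proves the main theorems. Section 5 treats isotropic fields, Section 6 draws consequences for restoration, and Section 7 concludes.

## 2 Problem Formulation

Let $\mathscr S_Q$ be the space of real symmetric $Q\times Q$ matrices, and $\mathscr S_Q^{++}$ the positive definite cone. Let $\mathscr F^k=C^k(\mathbb R^Q,\mathscr S_Q^{++})$, with the topology of uniform convergence on compact sets of derivatives up to order $k$. The matrix logarithm identifies $\mathscr F^k$ with a Fréchet space. Hence every *residual* set, that is, every set containing a countable intersection of dense open sets, is dense. We write $\mathscr M(K)$ for the finite signed measures on a compact set $K$.

We also allow a center map $m\in C^\infty(\mathbb R^Q,\mathbb R^Q)$ and set

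$$H_{m,\Sigma}\,\mu(x)=\int g\big(x,m(u),\Sigma(u)\big)\,d\mu(u), \tag{2.1}$$

so that $H_\Sigma=H_{\mathrm{id},\Sigma}$. A compactly supported measure $\mu$ is *invisible* if $H_{m,\Sigma}\,\mu=0$. Images are real analytic, so it is equivalent to require this on a nonempty open set.

All dot products are bilinear. For $\zeta,a\in\mathbb C^Q$ and a complex symmetric matrix $S$, put

$$e_\zeta(a,S)=\exp\big(\zeta\cdot a+\tfrac12\zeta^\top S\zeta\big).$$

Taking Laplace transforms, $\mu$ is invisible if and only if

$$(\forall\zeta\in\mathbb C^Q)\qquad\int e_\zeta\big(m(u),\Sigma(u)\big)\,d\mu(u)=0. \tag{2.2}$$

For $\Sigma\in\mathscr F^\infty$ and $\eta\in\mathbb C^Q$, define

$$\tau_\eta(u)=\eta^\top\Sigma(u)\eta,\qquad d_u(\eta)=\det\big[\partial_1\Sigma(u)\eta,\dots,\partial_Q\Sigma(u)\eta\big].$$

Thus $d_u(\eta)$ is the Jacobian determinant of $u\mapsto\Sigma(u)\eta$. We call $\eta$ *proper* if its real and imaginary parts are linearly independent.

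**Definition 1 (Admissible field)** Let $Q\ge2$. A field $\Sigma\in\mathscr F^\infty$ is *admissible* on a compact set $K$ if the following conditions hold.

- **(A1)** For every $u\in K$, the polynomial $d_u$ is not identically zero.
- **(A2)** For every $p\in\mathbb R^Q\setminus\{0\}$, the map $u\mapsto\Sigma(u)p$ has finite fibers in $K$.
- **(A3)** Either $\Sigma$ is injective on $K$, or $Q=3$ and $\Sigma$ has only transverse double points on $K$. The latter means that no value is taken three times, and that the ranges of $D\Sigma(u_1)$ and $D\Sigma(u_2)$ are complementary in $\mathscr S_3$ whenever $u_1\ne u_2$ and $\Sigma(u_1)=\Sigma(u_2)$.

By (A1), $\Sigma$ is an immersion on $K$, so pairs of points with equal values stay away from the diagonal. By (A3), these pairs are isolated. There are therefore finitely many of them.

**Definition 2 (Exposed point)** A point $u_*$ of a compact set $E\subset\mathbb R^Q$ is *exposed* if there are a proper vector $\eta$ with $d_{u_*}(\eta)\neq0$, and a number $c$ in the unbounded component of $\mathbb C\setminus\tau_\eta(E)$, such that $u_*$ is the unique minimizer of $|\tau_\eta-c|$ on $E$.

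*Remark 1* Suppose that $\eta$ is proper, $d_{u_*}(\eta)\ne0$, and $u_*$ is the unique maximizer of $\operatorname{Re}\tau_\eta$ on $E$. Then $u_*$ is exposed, with $c=\tau_\eta(u_*)+1$.

## 3 Removal of Exposed Points

Throughout this section $\Sigma\in\mathscr F^\infty$ is fixed, and only $m$ varies.

### 3.1 An Inversion of the Parameters

Fix $\eta$ and $c$, and write $\tau=\tau_\eta$ and $v=\Sigma\eta$. Where $\tau\ne c$, define

$$\widetilde m=m+\frac{(\eta\cdot m)\,v}{c-\tau},\qquad \widetilde\Sigma=\Sigma+\frac{vv^\top}{c-\tau}. \tag{3.1}$$

This is a complex version of Appell's transformation of the heat equation [2].

**Lemma 1** *Let $\mu$ be invisible with support $E$, and let $c$ lie in the unbounded component of $\mathbb C\setminus\tau(E)$. There is a continuous, nowhere vanishing function $\rho:E\to\mathbb C$ such that*

$$(\forall\zeta\in\mathbb C^Q)\qquad\int e_\zeta(\widetilde m,\widetilde\Sigma)\,\rho\,d\mu=0.$$

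*Proof* First let $|c|>\max_E|\tau|$, and let $G$ be a standard normal variable. With $b=\eta\cdot m+\zeta\cdot v$, a Gaussian integration gives

$$\mathbb E\,e_{\zeta+c^{-1/2}G\eta}(m,\Sigma)=(1-\tau/c)^{-1/2}\exp\Big(\frac{b^2}{2(c-\tau)}\Big)e_\zeta(m,\Sigma)=c^{1/2}\rho\;e_\zeta(\widetilde m,\widetilde\Sigma),$$

where

$$\rho=(c-\tau)^{-1/2}\exp\Big(\frac{(\eta\cdot m)^2}{2(c-\tau)}\Big).$$

The claim for such $c$ follows from (2.2) and Fubini's theorem.

Now join a large value of $c$ to the prescribed one by a chain of discs avoiding $\tau(E)$. The function $(c-\tau(u))^{-1/2}$ continues analytically along this chain, simultaneously for all $u\in E$, and remains continuous in $u$. The integral is holomorphic in $c$ on each disc, so it remains zero. □

### 3.2 Approximation after a Displacement of the Centers

For an open ball $B$, let $2B$ and $3B$ be its concentric dilates. The next lemma is a form of the Baouendi–Treves approximation theorem [3]. We recall its proof.

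**Lemma 2** *Let $w:3B\to\mathbb C^Q$ be smooth, with $\|J^{-1}Dw-I\|<1/4$ for some invertible matrix $J$. Then, for every $k\in\mathbb N$, every smooth function on $3B$ is a limit in $C^k(\overline{2B})$ of polynomials in $w$.*

*Proof* We may take $J=I$ and assume that the function $f$ to be approximated has compact support in $3B$. Put

$$f_N(u)=(N/\pi)^{Q/2}\int e^{-N(w(u)-w(y))\cdot(w(u)-w(y))}f(y)\det Dw(y)\,dy.$$

The real part of the exponent is at most $-N|u-y|^2/2$. Substituting $y=u+N^{-1/2}y'$ shows that $f_N\to f$ uniformly on $\overline{2B}$. By integration by parts, the vector fields dual to $dw_1,\dots,dw_Q$ commute with $f\mapsto f_N$. The convergence therefore holds in $C^k$. Finally, $f_N$ is an entire function of $w$, which can be replaced by its Taylor polynomials. □

**Definition 3 (Configuration)** A *configuration* consists of a proper vector $\eta$, nonzero numbers $c,\beta\in\mathbb C$, an open ball $B$ and a compact set $A$. We require that $\tau\ne c$ on $A\cup\overline{3B}$, and that the functions

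$$\psi=\frac{\beta^2}{c-\tau},\qquad w=\frac{\beta v}{c-\tau}$$

satisfy $\operatorname{Re}\psi<1$ on $A$, and $\|J^{-1}Dw-I\|<1/4$ on $\overline{3B}$ for some invertible $J$.

The following lemma is the main analytic step.

**Lemma 3** *Fix a configuration and a function $\chi\in C_c^\infty(B\cap\{\operatorname{Re}\psi>1\})$. For a residual set of center maps $m$, the function $\chi$ is a uniform limit on $A\cup\overline B$ of linear combinations of the functions $e_\zeta(\widetilde m,\widetilde\Sigma)$, $\zeta\in\mathbb C^Q$.*

*Proof* Let $\mathscr G_n$ be the set of maps $m$ for which some linear combination is at uniform distance less than $1/n$ from $\chi$. This set is open, so it suffices to prove that it is dense. Fix $m$ and $k\in\mathbb N$.

*Step 1: a polynomial.* Put $\xi=\beta\eta/c$. By (3.1),

$$\widetilde\Sigma\xi=w,\qquad \xi^\top\widetilde\Sigma\xi=\psi-\frac{\beta^2}{c},\qquad z:=\xi\cdot\widetilde m=\frac{\beta\,\eta\cdot m}{c-\tau}. \tag{3.2}$$

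Since $\eta$ is proper, $x\mapsto\eta\cdot x$ maps $\mathbb R^Q$ onto $\mathbb C$. Hence there is a smooth map $X:\overline{2B}\times\mathbb C\to\mathbb R^Q$, real linear in its second argument, such that

$$\frac{\beta\,\eta\cdot X(u,h)}{c-\tau(u)}=h.$$

Replacing $m(u)$ by $m(u)+X(u,h)$ changes $z$ into $z+h$. It leaves $\widetilde\Sigma$, $w$ and $\psi$ unchanged.

By Lemma 2, there is a polynomial $R$ such that $e^{2z}R(w)$ is as close to $1$ as we wish in $C^k(\overline{2B})$. Then

$$h_0=-\tfrac12\log\big(e^{2z}R(w)\big)$$

is smooth and as small as we wish in this norm. We fix such an $R$, with $|h_0|\le1/2$.

*Step 2: two opposite frequencies.* For a positive integer $j$, define

$$W_j(a,S)=e^{j^2(\beta^2/c-1)/2}\Big(R(\partial_\zeta/j)^j\,e_\zeta(a,S)\big|_{\zeta=j\xi}-e_{-j\xi}(a,S)\Big).$$

Derivatives are limits of difference quotients, so $W_j$ is a locally uniform limit of linear combinations of the $e_\zeta$.

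Factor $S=TT^\top$ with $\|T\|^2=\|S\|$. Put $Y=a+TZ$, where $Z$ is standard normal in $\mathbb R^Q$. For every polynomial $P$,

$$P(\partial_\zeta)e_\zeta(a,S)=e_\zeta(a,S)\,\mathbb E\,P(S\zeta+Y).$$

Evaluating $W_j$ at the transformed parameters (3.1) of the center $m(u)+X(u,h)$ therefore gives

$$W_j=e^{j^2(\psi-1)/2}\Big(e^{j(z+h)}\,\mathbb E\big[R(w+Y/j)^j\big]-e^{-j(z+h)}\Big). \tag{3.3}$$

On the set where $R(S\xi)\neq0$, consider the holomorphic functions

$$\alpha_j(a,S)=\mathbb E\Big[\Big(\frac{R(S\xi+Y/j)}{R(S\xi)}\Big)^j\Big].$$

Locally in $(a,S)$, the integrand is bounded in modulus by $(1+C|Y|/j)^{j\deg R}\le e^{C'|Y|}$. By dominated convergence and Vitali's theorem, $\alpha_j$ converges with all derivatives to

$$\exp\big(q\cdot a+\tfrac12q^\top Sq\big),\qquad q=\frac{\nabla R(S\xi)}{R(S\xi)}.$$

For large $j$, we can thus write $\mathbb E[R(w+Y/j)^j]=R(w)^je^{\ell_j(u,h)}$ on $\overline{2B}\times\{|h|\le1\}$. The functions $\ell_j$ and each of their derivatives are bounded independently of $j$. Formula (3.3) becomes

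$$W_j=e^{j^2(\psi-1)/2-j(z+h)}\big(e^{2j(h-h_0)+\ell_j}-1\big).$$

*Step 3: the displacement.* The equality $W_j=\chi(u)$ holds whenever

$$h=h_0(u)+G_j(u,h),\qquad G_j=\frac1{2j}\Big(\log\big(1+\chi\,e^{j(z+h)-j^2(\psi-1)/2}\big)-\ell_j\Big). \tag{3.4}$$

On the support of $\chi$, the function $\operatorname{Re}\psi-1$ has a positive lower bound. Hence $G_j\to0$ with all derivatives. By the contraction principle and the implicit function theorem, (3.4) has a smooth solution $h_j(u)$ with $|h_j|<1$ for large $j$. Moreover, $h_j\to h_0$ in $C^k(\overline{2B})$.

Let $\theta\in C_c^\infty(2B)$ be equal to $1$ on $\overline B$, chosen independently of $R$ and $j$. Set

$$m_j=m+\theta\,X(\cdot,h_j).$$

This map is as close to $m$ in $C^k$ as we wish. For the center map $m_j$, we have $W_j=\chi$ on $\overline B$.

On $A$, the transformed parameters of $m_j$ are bounded uniformly in $j$. For bounded $x$ we have $|R(x+y)|\le Ce^{C|y|}$, so the expectation in (3.3) is at most $e^{Cj}$ in modulus. Since $\operatorname{Re}\psi<1$ on the compact set $A$, we obtain $|W_j|\le e^{-\gamma j^2+Cj}$ there, for some $\gamma>0$. As $\chi=0$ on $A$, it follows that $m_j\in\mathscr G_n$ for large $j$. □

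**Proposition 1** *For a residual set of center maps $m$, the support of an invisible measure never has an exposed point.*

*Proof* Call a configuration *rational* if $\eta$, $c$ and $\beta$ have rational real and imaginary parts, $B$ has rational center and radius, and $A$ is a finite union of closed rational balls. For each rational configuration, choose a countable family of functions $\chi$ that is uniformly dense in $C_c^\infty(B\cap\{\operatorname{Re}\psi>1\})$. Let $m$ belong to all the corresponding residual sets of Lemma 3.

Suppose that an invisible measure $\mu$ has support $E$ with an exposed point $u_*$. Moving $c$ slightly toward $\tau(u_*)$ if necessary, we may assume $c\ne0$. Choose $\beta^2=c-\tau(u_*)$. Then $\psi(u_*)=1$ and $|\psi|<1$ on $E\setminus\{u_*\}$.

Since $c\neq0$, the map $v\mapsto v/(c-\eta\cdot v)$ is locally biholomorphic. Thus $Dw(u_*)$ is invertible, and the conditions on $\overline{3B}$ in Definition 3 hold for a small rational ball $B$ containing $u_*$. After slightly increasing $|\beta|$, we have

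$$\operatorname{Re}\psi(u_*)>1,\qquad \operatorname{Re}\psi<1\ \text{ on }E\setminus B.$$

These conditions are stable under small changes of $(\eta,c,\beta)$, and so is the position of $c$ in the unbounded component. We may therefore take these parameters rational. Covering $E\setminus B$ by small closed rational balls gives a rational configuration with $E\subset A\cup\overline B$.

Lemmas 1 and 3 yield $\int\chi\rho\,d\mu=0$ for all the chosen functions $\chi$. Hence $\mu$ vanishes on the neighborhood $B\cap\{\operatorname{Re}\psi>1\}$ of $u_*$. This contradicts $u_*\in E$. □

## 4 Uniqueness Analysis

### 4.1 Existence of Exposed Points

We repeatedly use the following *envelope principle*. If $f(\vartheta,u)$ is smooth and $E$ is compact, then $\vartheta\mapsto\max_{u\in E}f(\vartheta,u)$ is locally Lipschitz, hence differentiable almost everywhere. At a point of differentiability, $\nabla_\vartheta f(\vartheta,u)$ is the same for all maximizers $u$. The same holds for minima.

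**Proposition 2** *Let $\Sigma$ be admissible on $K$, and let $E\subset K$ be compact and nonempty. At least one of the following holds.*

(a) *The set $E$ has an exposed point.*

(b) *There are two isolated points $u_1\ne u_2$ of $E$, with $\Sigma(u_1)=\Sigma(u_2)$, which are the only maximizers of $\operatorname{Re}\tau_\eta$ on $E$ for all $\eta$ in a nonempty open subset of $\mathbb C^Q$.*

*Proof* *Step 1: selection of one covariance.* Let $\mathscr D$ be the finite set of matrices with two preimages in $E$. For real $p$, put $h(p)=\max_E p^\top\Sigma p$. We choose $p\ne0$ according to two cases.

- Suppose that $h(p)>\max_{\Lambda\in\mathscr D}p^\top\Lambda p$ for some $p$, which includes the case $\mathscr D=\varnothing$. Choose such a $p$ at which $h$ is differentiable.
- Otherwise, there are $\Lambda\in\mathscr D$ and an open set of vectors $p$ on which $h(p)=p^\top\Lambda p$, while every other element of $\mathscr D$ gives a smaller value. Let $u_1,u_2$ be the preimages of $\Lambda$. By (A1), choose $p$ in this open set with $d_{u_1}(p)\,d_{u_2}(p)\ne0$.

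Let $F$ be the set of maximizers of $p^\top\Sigma p$ on $E$. The vector $\Sigma p$ is constant on $F$ by the envelope principle, so $F$ is finite by (A2).

Choose a real vector $r$, linearly independent of $p$, such that $d_u(r)\ne0$ for all $u\in F$ and $S\mapsto r^\top Sr$ is injective on $\Sigma(F)$. Let $F'$ be the set of minimizers of $r^\top\Sigma r$ on $F$. Either $F'$ is a single point, or we are in the second case and $F'=\{u_1,u_2\}$.

For $\eta_\delta=p+i\delta r$, we have

$$\operatorname{Re}\tau_{\eta_\delta}=p^\top\Sigma p-\delta^2r^\top\Sigma r.$$

Compare a maximizer $u$ of this function on $E$ with a point of $F'$. This gives

$$r^\top\Sigma(u)r\le\min_F r^\top\Sigma r,\qquad p^\top\Sigma(u)p\ge h(p)-C\delta^2.$$

As $\delta\downarrow0$, the maximizers therefore accumulate only in $F'$.

*Step 2: the case of a single point.* There is a ball $U$ around $F'$ such that, for all $r'$ near $r$, the map $u\mapsto\Sigma(u)r'$ is injective on $U$ with nonzero Jacobian. Fix a small $\delta>0$. Choose $(p',r')$ near $(p,r)$ such that

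$$\max_E\big(p'^\top\Sigma p'-\delta^2r'^\top\Sigma r'\big)$$

is differentiable at $(p',r')$ and is attained only in $U$. All maximizers have the same $\Sigma r'$, so there is only one. Call it $u_*$.

For $t\in\mathbb R$, the vectors

$$\eta(t)=(p'\cosh t+\delta r'\sinh t)+i\,(p'\sinh t+\delta r'\cosh t)$$

are proper and pairwise nonproportional. They all give the same function $\operatorname{Re}\tau_{\eta(t)}$. The restriction of $d_{u_*}$ to the complex span of $p'$ and $r'$ is a nonzero binary form, so it vanishes at only finitely many $\eta(t)$. By Remark 1, $u_*$ is exposed.

*Step 3: geometry at a double point.* Now suppose that $F'=\{u_1,u_2\}$, so that $Q=3$. Write $\Sigma^\circ=\Sigma-\Lambda$ and $\tau^\circ_\eta=\eta^\top\Sigma^\circ\eta$. Choose small balls $U_i$ around $u_i$, with disjoint closures, having the following properties.

- For complex $\eta$ near $p$, the map $u\mapsto\Sigma(u)\eta$ is injective on each $U_i$, with $d_u(\eta)\neq0$.
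- On $U_i$, we have $|\Sigma^\circ(u)p|\ge c_0|u-u_i|$ and $\|\Sigma^\circ(u)\|\le C|u-u_i|$, with $c_0>0$.
- The map $\Delta(u,u')=\Sigma(u)-\Sigma(u')$ is a diffeomorphism from $U_1\times U_2$ onto a neighborhood of $0$ in $\mathscr S_3$. This uses (A3).

On $E$, we have $(p+q)^\top\Sigma^\circ(p+q)\le0$ for all small real $q$. Take $q$ of small fixed length $\epsilon$ in the direction of $\Sigma^\circ p$. Then

$$p^\top\Sigma^\circ p\le-2\epsilon|\Sigma^\circ p|+\epsilon^2\|\Sigma^\circ\|.$$

Consequently there is $\kappa>0$ such that, for all complex $\eta$ near $p$,

$$(\forall u\in E\cap U_i)\qquad\operatorname{Re}\tau_\eta^\circ(u)\le-\kappa|u-u_i|. \tag{4.1}$$

Fix $\delta$ small enough. By Step 1 and (4.1), there are $\gamma>0$ and a small ball $\mathscr N$ of proper vectors around $\eta_\delta$ on which the preceding properties hold, and

$$\operatorname{Re}\tau^\circ_\eta\le-\gamma\quad\text{on }E\setminus(U_1\cup U_2). \tag{4.2}$$

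If $u_1$ and $u_2$ are both isolated in $E$, we obtain (b). Assume from now on that one of them is not isolated and that $E$ has no exposed point. We derive a contradiction.

*Step 4: at most one tie per level.* For $\eta\in\mathscr N$, call a pair $(u,u')\in(E\cap U_1)\times(E\cap U_2)$ a *tie* if $\Sigma(u)\eta=\Sigma(u')\eta$. Its *value* is $\tau^\circ_\eta(u)=\tau^\circ_\eta(u')$, and its *level* is the real part of its value.

Let $n\in\mathbb R^3$ be a unit vector orthogonal to $\operatorname{Re}\eta$ and $\operatorname{Im}\eta$. A tie satisfies $\Delta(u,u')=t\,nn^\top$ for some real $t$, which determines it. If its level is $x$, then (4.1) gives $|t|\le C|x|$.

Let $f(t)$ be the value of $\operatorname{Re}\tau_\eta^\circ$ at the first component of $\Delta^{-1}(t\,nn^\top)$. Then $f(0)=0$, and $f''$ is bounded near $0$, uniformly in $\eta\in\mathscr N$. If two ties had the same small level $x<0$, Rolle's theorem would give a zero of $f'$ in $[-C|x|,C|x|]$. This would imply $|x|\le C'x^2$, which is impossible for small $|x|$.

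Hence there is $x_0\in(0,\gamma)$ such that, for every $\eta\in\mathscr N$, each level in $(-x_0,0)$ carries at most one tie.

*Step 5: the contradiction.* Let $\eta\in\mathscr N$. Let $y$ be the highest or the lowest point of $\tau_\eta^\circ(E)$ on a vertical line with abscissa in $(-x_0,0)$. We claim that $y$ is the value of a tie.

For $s>0$ and the appropriate sign, a vertical ray joins $c=y\pm is$ to infinity outside $\tau_\eta^\circ(E)$. Choose $(\eta',c')$ at which $\min_E|\tau^\circ_{\eta'}-c'|^2$ is differentiable, within distance $s$ of $(\eta,c)$. Take it so close that $c'$ lies in the unbounded component of $\mathbb C\setminus\tau^\circ_{\eta'}(E)$, and that all minimizers satisfy $|\tau_\eta^\circ-y|\le3s$.

For small $s$, the minimizers lie in $U_1\cup U_2$ by (4.2). The envelope principle, applied first in $c'$ and then in $\eta'$, shows that they have the same $\Sigma\eta'$. A unique minimizer would be exposed, and each $U_i$ contains at most one minimizer. They therefore form a tie for $\eta'$. Letting $s\to0$ and using compactness and (4.2) proves the claim.

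By Step 4, the highest and lowest points coincide. Thus:

> (∗) For every $\eta\in\mathscr N$, the set $\tau_\eta^\circ(E)$ meets each vertical line with abscissa in $(-x_0,0)$ at most once.

One of the $u_i$ is not isolated. By (4.1), $\tau^\circ_{\eta_\delta}(E)$ does meet such a line. The claim provides a tie $(u,u')$ for $\eta_\delta$ with level in $(-x_0,0)$. Since $(u,u')\ne(u_1,u_2)$, the matrix $\Delta(u,u')$ is nonzero.

The polynomial $\eta\mapsto\eta^\top\Delta(u,u')\eta$ is therefore nonconstant, and it vanishes at $\eta_\delta$. By the open mapping theorem, it takes nonzero purely imaginary values arbitrarily near $\eta_\delta$. For such $\eta$, the points $\tau^\circ_\eta(u)$ and $\tau^\circ_\eta(u')$ contradict (∗). □

### 4.2 Density of Admissible Fields

We use two results from singularity theory.

The first is the jet and multijet transversality theorem [7, Chapter II]: a generic smooth map is transverse to any prescribed countable family of submanifolds of jet and multijet spaces. In particular, the jets of a generic map on $\mathbb R^Q$ avoid any given semialgebraic set of codimension greater than $Q$.

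The second is Tougeron's theorem that finiteness holds in general [13]. For every integer $N$, there are an order $l$ and an algebraic set $Z$ of $l$-jets of germs $(\mathbb R^Q,0)\to(\mathbb R^Q,0)$, of codimension at least $N$, such that every smooth germ with jet outside $Z$ has an isolated zero at $0$.

**Lemma 4** *Let $K$ be compact. If $Q\ge3$, the fields admissible on $K$ are dense in $\mathscr F^\infty$. If $Q=2$, they are dense among the smooth fields that are injective immersions on $K$.*

*Proof* For (A2), apply Tougeron's theorem with $N=2Q$. For each unit vector $p$, the map sending the jet of $\Sigma$ at $u$ to that of $\Sigma p-\Sigma(u)p$ is a linear surjection. The jets sent into $Z$ by some $p$ thus form a semialgebraic set of codimension at least $2Q-(Q-1)>Q$. A generic field avoids it. The fibers in (A2) are then discrete and compact, hence finite.

For (A3), use multijet transversality. If $Q\ge4$, then $\dim\mathscr S_Q>2Q$, so a generic field is injective. If $Q=3$, then $\dim\mathscr S_3=6$, so a generic field has transverse double points and no triple points. If $Q=2$, being an injective immersion on $K$ is an open condition.

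For (A1) with $Q=2$, the forms $q_j(\eta)=\eta^\top\partial_j\Sigma(u)\eta$ are linearly independent. Their Jacobian determinant is $4d_u$. If it vanished identically, Euler's identity would make $q_1/q_2$ constant, a contradiction.

It remains to treat (A1) for $Q\ge3$. For a linear map $L:\mathbb R^Q\to\mathscr S_Q$, define $M(\eta)\xi=L(\xi)\eta$. We show that the algebraic set $\{L:\det M\equiv0\}$ has codimension at least $Q+1$.

Let $L\ne0$ belong to this set, and let $Q-\nu$ be the maximal rank of $M(\eta)$, with $\nu\ge1$. There is a rational vector $e$ at which this rank is attained and $e^\top M(e)\ne0$. There are countably many pairs $(e,\nu)$, so we may fix one and take $e=e_1$.

Requiring $M(e_1)$ to have corank $\nu$ imposes $\nu^2$ conditions. Fix this matrix, which gives the first row and column of $L$. The lower right block of $L$ remains free. Choose nonzero vectors $\xi$ and $x$ with $M(e_1)\xi=0$ and $x^\top M(e_1)=0$. The vector $x$ is not parallel to $e_1$, so after a change of basis fixing $e_1$ we may take $x=e_2$.

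For any vector $y$, the rank of $M(e_1+ty)$ is constant near $t=0$. Hence $\xi$ extends to a smooth kernel vector $\xi+t\xi_1+\cdots$. Expanding to second order gives

$$M(e_1)\xi_1=-L(\xi)y,\qquad e_2^\top L(\xi)y=0,\qquad e_2^\top L(\xi_1)y=0.$$

The middle identity, for all $y$, says that $L(\xi)e_2=0$. These are $Q-1$ independent linear conditions on the free block. If $\nu\ge2$, we already have $\nu^2+Q-1>Q$ conditions.

If $\nu=1$, take $y=e_3$. The first identity determines $\xi_1$ modulo $\xi$, linearly in $L(\xi)$. The last identity is then a quadratic condition on the free block. It is not implied by the linear conditions: when $L(\xi)=e_3e_3^\top$, the vector $\xi_1$ is independent of $\xi$, and the $(2,3)$ entry of $L(\xi_1)$ is still free. The codimension is therefore at least $1+(Q-1)+1$.

Jet transversality now gives (A1) for a generic field. Intersecting the generic conditions proves the lemma. □

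### 4.3 Uniqueness Theorems

**Theorem 4.1** *Let $Q\ge2$, and let $\Sigma$ be admissible on a compact set $K$. For a residual set of maps $m\in C^\infty(\mathbb R^Q,\mathbb R^Q)$, the operator $H_{m,\Sigma}$ is injective on $\mathscr M(K)$.*

*Proof* Take $m$ in the residual set of Proposition 1. Require also that $m(u_1)\ne m(u_2)$ for each of the finitely many pairs $u_1\neq u_2$ in $K$ with equal covariances. This is a dense open condition.

Suppose that $\mu\in\mathscr M(K)$ is nonzero and invisible. Its support has no exposed point, so alternative (b) of Proposition 2 holds. Choose $\eta$ in the open set given there, with $\operatorname{Re}\eta\cdot(m(u_1)-m(u_2))\ne0$. Equation (2.2) with $\zeta=j\eta$ gives, for some $\gamma>0$,

$$\mu(\{u_1\})\,e^{j\eta\cdot m(u_1)}+\mu(\{u_2\})\,e^{j\eta\cdot m(u_2)}=O\big(e^{-\gamma j^2}\big).$$

Both masses are nonzero and the two exponential rates differ. This is impossible as $j\to\infty$. □

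**Theorem 4.2**

(i) *Let $Q\ge3$ and $k\in\mathbb N\cup\{\infty\}$. The fields $\Sigma$ for which $H_\Sigma$ is injective on all compactly supported finite signed measures form a dense $G_\delta$ subset of $\mathscr F^k$.*

(ii) *Let $Q=2$, let $1\le k\le\infty$, and let $K$ be compact. Among the fields of $\mathscr F^k$ that are injective immersions on $K$, those for which $H_\Sigma$ is injective on $\mathscr M(K)$ form a dense $G_\delta$ subset.*

*Proof* Fix $K$ and a dense sequence $(\chi_l)$ in $C(K)$. Consider the fields admitting an invisible $\mu\in\mathscr M(K)$ with

$$\|\mu\|_{\rm TV}\le1,\qquad\Big|\int\chi_l\,d\mu\Big|\ge\frac1n.$$

They form a closed set, by weak-∗ compactness and (2.2). The union of these sets over $l$ and $n$ is the set of fields that are not injective on $\mathscr M(K)$. Its complement is therefore a $G_\delta$.

For density, take a compact neighborhood $K'$ of $K$. In case (ii), take it small enough that the given field is an injective immersion on $K'$. By smoothing and Lemma 4, we may assume that $\Sigma$ is admissible on $K'$.

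Theorem 4.1 provides maps $m_n\to\mathrm{id}$ in $C^\infty$ such that $H_{m_n,\Sigma}$ is injective on $\mathscr M(K')$. Multiply $m_n-\mathrm{id}$ by a fixed compactly supported cutoff equal to $1$ on $K'$. For large $n$, the map $m_n$ is then a diffeomorphism of $\mathbb R^Q$ with $m_n^{-1}(K)\subset K'$.

The fields $\Sigma_n=\Sigma\circ m_n^{-1}$ converge to $\Sigma$, and

$$H_{\Sigma_n}\mu=H_{m_n,\Sigma}\big((m_n^{-1})_*\mu\big).$$

Hence $H_{\Sigma_n}$ is injective on $\mathscr M(K)$. This proves (ii). For (i), intersect the dense $G_\delta$ sets obtained for a sequence of balls exhausting $\mathbb R^Q$. □

## 5 Failure for Isotropic Fields

Theorem 4.2 depends on the matrix nature of the covariance. The following example shows this by combining Tychonoff's solutions of the heat equation [14] with stopping at a barrier as in Root [11]. The Brownian mechanism of cancellation appears in [10], and we include the example only to delimit our theorem.

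**Proposition 3** *Let $Q\ge1$ and $0<t_1<t_2$. Let $s$ be a positive continuous function such that $s<t_1$ on $\{1\le|u|\le2\}$, while $s>t_2$ at the origin and on $\{|u|=3\}$. Then $H_{sI}$ has a nonzero invisible measure supported in $\{|u|\le3\}$.*

*Proof* Let $\phi\neq0$ be a Gevrey function of order less than $2$ supported in $[t_1,t_2]$. The series

$$\Theta(x,t)=\sum_{n\ge0}(-2)^n\phi^{(n)}(t)\frac{x_1^{2n}}{(2n)!}$$

defines a smooth solution of $(\partial_t+\frac12\Delta_x)\Theta=0$. Take $\theta\in C_c^\infty(\{|x|<2\})$ equal to $1$ on the unit ball, and put $f=(\partial_t+\frac12\Delta_x)(\theta\Theta)$. This function is supported in the compact set

$$P=\{(x,t):|x|\le3,\ s(x)\le t\le t_2\}.$$

Starting from $(x,t)\in P$, run the process $(x+\mathsf B_r,t-r)$, where $\mathsf B$ is Brownian motion, until it meets the graph of $s$. This happens before time $t_2$ and before its spatial component reaches the sphere of radius $3$. Let $\mu$ be the law of the final spatial position, integrated against $f(x,t)\,dx\,dt$.

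If $W$ is smooth near $P$ and satisfies $\partial_tW=\frac12\Delta_xW$ there, optional stopping gives

$$\int W(u,s(u))\,d\mu(u)=\iint Wf\,dx\,dt.$$

For $W=e_\zeta(x,tI)$, the right side vanishes by integration by parts. Thus $\mu$ is invisible.

Now let $W$ be the heat kernel with pole $(0,t_0)$, extended by zero for $t\le t_0$, where $\phi(t_0)\ne0$. The pole lies outside $P$, and the right side equals $-\phi(t_0)$. Thus $\mu\ne0$. □

The assumptions on $s$ are open in the uniform topology, and they are met by smooth functions arbitrarily close to a constant. Hence injective fields are not dense when $Q=1$, nor among the isotropic fields of any dimension. When $Q\ge3$, Theorem 4.2 shows that suitable arbitrarily small anisotropic perturbations remove every invisible object of these fields.

## 6 Application to Three-Dimensional Restoration

In practice the field is estimated and the image is noisy. Fix a compact set $K$ and a nonempty bounded open observation window $\omega$. Let $\|\mu\|_{\rm BL}$ be the supremum of $\int\chi\,d\mu$ over the $1$-Lipschitz functions with $|\chi|\le1$.

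**Corollary 1** *Let $Q\ge3$, and let $\Sigma$ belong to the dense $G_\delta$ set of Theorem 4.2(i). For every $\delta>0$, there are $C,\epsilon>0$ such that every continuous field $\Sigma'$ with $\max_K\|\Sigma'-\Sigma\|<\epsilon$ satisfies*

$$(\forall\mu\in\mathscr M(K))\qquad\|\mu\|_{\rm BL}\le\delta\|\mu\|_{\rm TV}+C\|H_{\Sigma'}\mu\|_{L^2(\omega)}. \tag{6.1}$$

*In particular, for each $\delta$, an estimate of this form holds on a dense open subset of $\mathscr F^k$, with $C$ depending on the field.*

*Proof* Otherwise there are fields $\Sigma_n\to\Sigma$ uniformly on $K$, and measures $\mu_n$ with $\|\mu_n\|_{\rm TV}=1$, such that

$$\|\mu_n\|_{\rm BL}>\delta+n\|H_{\Sigma_n}\mu_n\|_{L^2(\omega)}.$$

A subsequence converges weak-∗, hence in the norm $\|\cdot\|_{\rm BL}$, to a measure $\mu$ with $\|\mu\|_{\rm BL}\ge\delta$. Its image $H_\Sigma\mu$ vanishes on $\omega$, and therefore everywhere. This contradicts injectivity. □

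The corollary makes calibration followed by restoration consistent for a generic instrument. Suppose that calibrated fields $\Sigma_n$ converge uniformly on $K$ to such a field $\Sigma$. Suppose also that the data $y_n$ converge in $L^2(\omega)$ to $H_\Sigma\bar\mu$, where $\bar\mu\in\mathscr M(K)$ and $\|\bar\mu\|_{\rm TV}\le M$. Let $\mu_n$ minimize $\|H_{\Sigma_n}\mu-y_n\|_{L^2(\omega)}$ over the measures in $\mathscr M(K)$ satisfying the same bound.

Comparison with $\bar\mu$ shows that $H_{\Sigma_n}(\mu_n-\bar\mu)\to0$ in $L^2(\omega)$. By (6.1), $\limsup_n\|\mu_n-\bar\mu\|_{\rm BL}\le2M\delta$ for every $\delta>0$. Thus $\mu_n$ converges weak-∗ to $\bar\mu$, with no assumption of sparsity, positivity or smoothness.

## 7 Conclusion

We have proved that a generic space-variant Gaussian blur in dimension at least three determines every compactly supported object. The corresponding statement is false for isotropic fields, so variations of PSF shape and orientation of the kind measured in [5] affect whether restoration has a unique solution.

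The result is qualitative. It gives no bound on the constant in (6.1), and it does not decide injectivity for a prescribed field or for almost every member of a finite-dimensional family. These questions remain open, as does the case of self-intersecting fields in dimension two.
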